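# Stability (over time) of Modified-CS at Every Rate of Coefficient Increase

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that modified-CS, used for recursive reconstruction of a sparse signal sequence in bounded noise, is stable however slowly new coefficients grow. Earlier stability theorems need a restricted isometry constant of at most about 0.207. They also need either single coefficients larger than the whole noise vector, or an unproved assumption that the error is spread out. We prove that for constants below 1/3 no assumption on the magnitudes is needed, and that 1/3 is the limit. For Vaswani's signal model, and more generally for signals with a roughly constant histogram of magnitudes, any constant below 1 suffices when the change is slow enough. In Vaswani's model, the number of misses and extras has the optimal order among all causal algorithms, at every rate. As a consequence we determine, up to a constant factor, how many rows one fixed matrix needs to keep modified-CS stable for all sequences in that model.

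## I. Introduction

This paper is about the stability of modified-CS [2] when it reconstructs a sequence of sparse signals recursively from noisy measurements. Following Vaswani [1], we call the algorithm stable if its reconstruction error, and the numbers of misses and extras in its support estimate, obey bounds that do not depend on time. We want the error bound to be a dimension-free multiple of the noise level, and the support errors to be as few as the noise permits.

Modified-CS minimizes the $\ell_1$ norm outside the previous support estimate. A single step is well understood [2], [5]–[8], even for restricted isometry constants close to one at high orders [7]. Those results take the quality of the support estimate as given. In a recursion the algorithm produces that estimate itself, so errors can build up. Other recursive methods, such as [9], rely on a prediction of the signal values. A survey is given in [4].

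Let $S_0$ be the support size, $S_a$ the number of additions per step, $r$ the rate at which new coefficients grow, and $\epsilon$ the bound on the noise norm. Theorem 1 of [1] proves stability, with error $8.79\epsilon$, if
$$\delta_{S_0+3S_a}<(\sqrt2-1)/2\approx0.207\qquad\text{and}\qquad r\ge 8.79\epsilon .$$
The strongest later results known to us are those of Zhan and Vaswani [3]. Their Theorem 3.2 gives error $7.50\epsilon$ if $\delta_{S_0+6S_a}\le0.207$ and at most $S_a$ nonzero coefficients have magnitude $15\epsilon$ or less. Their Theorem 4.3 allows a smaller $r$, but the largest magnitude must still reach $15\epsilon$ unless the error is assumed to be spread over many coordinates. Assumptions of this kind go back to [1] and are not proved in either paper. Without them, these theorems ask single coefficients to exceed the norm of the whole noise vector. *We remove this requirement.*

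Sec. I-A sets up the problem and Sec. I-B summarizes the results. Sec. II gives the signal models. Sec. III treats arbitrary magnitudes, and Sec. IV contains the main theorem. Sec. V counts measurements and Sec. VI concludes. The longer proofs are in the Appendix.

### A. Notation and Problem Definition

We write $[1,m]=\{1,\dots,m\}$, $T^c$ for the complement of $T$ in $[1,m]$, and $\triangle$ for symmetric difference. The restriction of a vector $v$ to $T$ is $v_T$, padded with zeros where needed. An unmarked norm is the $\ell_2$ norm, and logarithms are natural. The restricted isometry constant $\delta_k$ is the least $\delta$ with $\big|\|Az\|^2-\|z\|^2\big|\le\delta\|z\|^2$ for all $k$-sparse $z$.

For a fixed $n\times m$ matrix $A$, we observe
$$y_t=Ax_t+w_t,\qquad \|w_t\|\le\epsilon,\qquad t\ge1. \tag{1}$$
The noise is otherwise arbitrary. As in [1], an initial estimate $\hat x_0$ is obtained separately, for example by simple CS (plain $\ell_1$ minimization) with a larger matrix $A_0$. The support of $x_t$ is $N_t$ and its estimate is $\hat N_t$. The *misses* are $N_t\setminus\hat N_t$ and the *extras* are $\hat N_t\setminus N_t$.

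The main theorem uses only two numbers $0<\lambda\le\mu$ such that
$$\|Az\|^2\ge\lambda\|z\|^2\ \text{ for $S_0$-sparse } z,\qquad \|Az\|^2\le\mu\|z\|^2\ \text{ for 2-sparse } z. \tag{2}$$
Put $\kappa=\mu/\lambda$. If $S_0\ge2$ and $\delta_{S_0}<1$, we may take $\lambda=1-\delta_{S_0}$ and $\mu=1+\delta_{S_0}$. The first inequality in (2) says exactly that least squares on the *true* support always has error at most $\epsilon/\sqrt\lambda$.

### B. Overview of Results

1. If $\delta_{S_0+S_a+1}<1/3$, the error is $O(\epsilon)$ for arbitrary magnitudes (Theorem 1). This contains [1, Theorem 1] and [3, Theorem 3.2]. No algorithm allows a larger constant than $1/3$ (Proposition 2).
2. For the signal model of [1], conditions (2) and $S_a\le S_0/(80\kappa^2)$ give stability for **every** $r>0$ (Theorem 2). This is the main result. The support errors have the optimal order (Proposition 3).
3. An $O(\epsilon)$ error bound holds for every roughly constant histogram of magnitudes (Theorem 3). Its constant is $\exp(O(\kappa\log(1+\kappa)))$, and modified-CS cannot do better than $\exp(\Omega(\kappa))$ (Proposition 4).
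4. For error $C\epsilon$ with one fixed matrix, the necessary and sufficient number of rows has order $S_0+S_0\log(m/S_0)/\log\min\{C,S_0/S_a\}$ (Theorem 4).

## II. Signal models for studying stability

The first model is that of [1].

**Signal Model 1.** Fix $r>0$ and integers $d,S_a\ge1$ with $S_0\ge(2d-1)S_a$. Let $M=dr$.

1. *(initial time)* $x_0$ has $S_0$ nonzero coefficients. There are $2S_a$ of each magnitude $r,2r,\dots,(d-1)r$, and the rest have magnitude $M$.
2. *(addition and increase)* At every step, for each $1\le j\le d$, exactly $S_a$ magnitudes go from $(j-1)r$ to $jr$.
3. *(decrease and removal)* At every step, for each $1\le j\le d$, exactly $S_a$ magnitudes go from $jr$ to $(j-1)r$.

All other magnitudes are unchanged. Signs are not restricted.

At every time, the nonzero magnitudes in increasing order are
$$a_j=r\min\{d,\lceil j/(2S_a)\rceil\}\ \ge\ \frac{Mj}{S_0+S_a},\qquad 1\le j\le S_0, \tag{3}$$
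where the inequality uses $2dS_a\le S_0+S_a$. The next quantity counts the coefficients that a perturbation of norm $z$ can hide.

**Definition 1.** Let $g(z)$ be the largest $j\in[1,S_0]$ with $ja_j^2\le z^2$, or $0$ if there is none.

Since $a_j\ge r$ and $a_j\ge\min\{M,jr/(2S_a)\}$,
$$g(z)\le\min\Big\{\frac{z^2}{r^2},\ \max\Big\{\Big(\frac{2S_az}{r}\Big)^{2/3},\frac{z^2}{M^2}\Big\}\Big\}. \tag{4}$$
Also,
$$g(cz)\le c^2\,(g(z)+1)\qquad\text{for }c\ge1. \tag{5}$$
Indeed, if $j=g(cz)>g(z)$, then $c^2z^2\ge ja_{g(z)+1}^2>jz^2/(g(z)+1)$.

The second model has no smallest magnitude and no rate.

**Signal Model 2.** Each $x_t$ is $S_0$-sparse, and the following hold.

1. *(histogram)* There are $B\ge1$ and $b_1\ge\dots\ge b_{S_0}\ge0$ such that the $j$-th largest magnitude of $x_t$ lies in $[b_j/B,b_j]$ for all $j$ and $t$.
2. *(slow change)* For each $\tau>0$, the set $\{i:|x_{t,i}|>\tau\}$ changes in at most $2S_a$ indices per step.

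Signal Model 1 is a special case, with $B=1$.

## III. Stability of modified-CS for arbitrary magnitudes

With the threshold rule, the following is Algorithm 1 of [1]. The rank rule is an alternative that needs no knowledge of the magnitudes.

**Algorithm 1 (Modified-CS).** For $t\ge0$, do the following.

1. *Reconstruct.* If $t\ge1$, set $T=\hat N_{t-1}$ and let $\hat x_t$ be any solution of
$$\min_\beta\|\beta_{T^c}\|_1\quad\text{s.t.}\quad\|y_t-A\beta\|\le\epsilon. \tag{6}$$
2. *Estimate the support.* Under the *threshold rule*, $\hat N_t=\{i:|\hat x_{t,i}|>\alpha\}$. Under the *rank rule*, $\hat N_t$ indexes the $S_0$ largest magnitudes of $\hat x_t$, with ties broken arbitrarily.

Consider one step, drop the subscript $t$, and put $h=\hat x-x$. Since $x$ is feasible, $\|\hat x_{T^c}\|_1\le\|x_{T^c}\|_1$. The triangle inequality then gives, for every set $U$,
$$\|Ah\|\le2\epsilon,\qquad \|h_{(T\cup U)^c}\|_1\le\|h_{U\setminus T}\|_1+2\|x_{U^c}\|_1. \tag{7}$$

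Our one-step bounds use a version of the transfer principle of Oliveira [13] and Lecué and Mendelson [14], with freely chosen weights. The proof uses pipage rounding [15] in place of their independent sampling.

**Lemma 1 (transfer).** Suppose (2) holds with a positive integer $K$ in place of $S_0$. Let $h$ be any vector, and give the indices in its support weights $p_i\in(0,1]$ with $\sum_i p_i\le K$. Then
$$\|Ah\|^2\ge\mu\|h\|^2-(\mu-\lambda)\sum_i h_i^2/p_i .$$

**Lemma 2 (error bound for any miss count).** Let $k$ be even and $\delta_k\le\delta<1/3$. If $x$ has support $N$ and $|T\cup N|\le k$, then
$$\|\hat x-x\|\le C_0(\delta)\epsilon,\qquad C_0(\delta):=2\sqrt{\frac1{1+\delta}+\frac{8\delta}{(1-3\delta)^2}}.$$

Both are proved in Appendix A. The constant $1/3$ is that of Cai and Zhang [10] for simple CS, and the first half of the proof of Lemma 2 follows their methods [11], [12].

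### A. Stability result

We count the coordinates on which the error is large, instead of bounding its largest coordinate.

**Proposition 1 (simple facts).** Let $x$ have support $N$, let $\|\hat x-x\|\le\eta$, and compute $\hat N$ from $\hat x$.

1. Let $f\ge0$ be an integer and $\gamma=\eta/\sqrt{f+1}$. Under the threshold rule with $\alpha\ge\gamma$, the extras, together with the misses of magnitude above $\alpha+\gamma$, number at most $f$.
2. Under the rank rule, if $|N|=S_0$, then $\|x_{N\setminus\hat N}\|^2\le2\eta^2$.

*Proof:* Each index counted in the first claim has $|h_i|>\gamma$, and $f+1$ of them would give $\|h\|>\eta$. The second claim is standard [16]. Pair each miss $i$ with a distinct extra $i'$. Then $|x_i|\le|h_i|+|\hat x_{i'}|=|h_i|+|h_{i'}|$. Square and sum. ∎

**Theorem 1 (stability for arbitrary magnitudes).** Assume (1), $|N_t|\le S_0$ and $|N_t\setminus N_{t-1}|\le S_a$. Fix an integer $f\ge0$, and suppose that

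1. *(support size, support change rate)* $\delta_{S_0+S_a+f+1}\le\delta<1/3$;
2. *(support estimation)* the threshold rule is used, with $\alpha\ge\gamma:=C_0(\delta)\epsilon/\sqrt{f+1}$;
3. *(initial time)* $\hat N_0$ has at most $f$ extras.

Then, at all $t\ge1$,

1. $\|\hat x_t-x_t\|\le C_0(\delta)\epsilon$;
2. the extras, together with the misses of magnitude above $\alpha+\gamma$, number at most $f$.

*Proof:* Suppose $T=\hat N_{t-1}$ has at most $f$ extras. Then $|T\cup N_t|\le S_0+S_a+f$. One of $S_0+S_a+f$ and $S_0+S_a+f+1$ is even, so Lemma 2 gives the first claim. Proposition 1 gives the second, which continues the induction. ∎

### B. Discussion

We have $C_0((\sqrt2-1)/2)<7.04$. Take $f=0$ and $\alpha=8.79\epsilon$. Under the matrix condition of [1], the error is at most $7.04\epsilon$ and there are no extras, whatever the magnitudes. If Signal Model 1 holds with $r\ge8.79\epsilon$, only coefficients of magnitude $r$ can be missed. This recovers [1, Theorem 1].

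The choice $\alpha=7.50\epsilon$ recovers [3, Theorem 3.2] in the same way. That theorem lets the matrix vary with time. So do the proofs of our Theorems 1–3, since they use one matrix per step.

Taking $f=2S_a-1$ and $\alpha=\gamma$ still needs only the matrix condition of [1]. For $d\ge2$ it gives fewer than $4S_a$ support errors once $r\ge5\epsilon/\sqrt{S_a}$. In [3], a rate of this order with $O(S_a)$ support errors needed the spread assumption.

### C. Limitations

Theorem 1 does not need $T$ to contain any of the true support. In this range simple CS is also stable [10], so feedback becomes essential only beyond $1/3$. There, some assumption on the magnitudes is unavoidable. The matrix below is of the type used in [10].

**Proposition 2.** Let $\epsilon>0$ and $K<2S_0\le m$. There is a matrix with $\delta_K\le K/(4S_0-K)$ for which every estimator has unbounded error on some $S_0$-sparse sequence. The sequence starts at zero and changes in one coefficient per step.

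*Proof:* Let $u$ be the unit vector that is a positive constant on $[1,2S_0]$ and zero elsewhere. Put $\delta=K/(4S_0-K)$ and choose $A$ with $A^{\mathsf T}A=(1+\delta)(I-uu^{\mathsf T})$. For $K$-sparse $z$, $\langle u,z\rangle^2\le K\|z\|^2/(2S_0)$, which gives $\delta_K\le\delta$.

Start from $x_0=\tilde x_0=0$. At time $t$, take $i\in[1,S_0]$ congruent to $t$ modulo $S_0$. Add $\epsilon/\sqrt{S_0}$ to entry $i$ of $x$, and subtract it from entry $S_0+i$ of $\tilde x$. Then $x_t-\tilde x_t$ is within $\sqrt2\epsilon$ of a multiple of $u$, so $\|A(x_t-\tilde x_t)\|\le2\epsilon$. The observations $A(x_t+\tilde x_t)/2$ fit both sequences, while $\|x_t-\tilde x_t\|\to\infty$. ∎

For $K=S_0+O(S_a)$, the constant $K/(4S_0-K)$ tends to $1/3$ as $S_a/S_0\to0$.

## IV. Stability of modified-CS at every rate

In this section we assume only (2) about the matrix. Put
$$E=\frac{6\epsilon}{\sqrt\lambda},\qquad S_*=\frac{S_0}{80\kappa^2},\qquad Q(v)=\frac{v+S_0/\kappa}{4\kappa},$$
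so that $Q(0)=20S_*$. The next lemma, proved in Appendix A, lets one step tolerate a fixed fraction of wrong indices.

**Lemma 3 (modified-CS error bound).** Let $0\le v\le S_0$. If $|U|\le S_0-v$ and $|T\triangle U|\le Q(v)/4$, then for any $x$,
$$\|\hat x-x\|\le E+\frac{4\|x_{U^c}\|_1}{\sqrt{Q(v)}}.$$

### A. Stability results

**Theorem 2 (stability at every rate).** Assume (1), (2) and Signal Model 1, with any $r>0$. Let $g_0=g(2E)$, and suppose that

1. *(support change rate)* $S_a\le S_*$;
2. *(support estimation)* either the rank rule is used, or the threshold rule is used with $\alpha=E/\sqrt{g_0+1}$ if $g_0\le S_*$ and $\alpha=\infty$ otherwise;
3. *(initial time)* $\|\hat x_0-x_0\|\le E$.

Then the following hold at all $t\ge0$.

1. If $g_0\le S_*$, which is the case whenever $M\sqrt{S_0}\ge1450\kappa^3E$, then
$$\|\hat x_t-x_t\|\le E,\qquad|\hat N_t\triangle N_t|\le3g_0 .$$
2. In all cases,
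$$\|\hat x_t-x_t\|\le12000\kappa^4E,\qquad|\hat N_t\triangle N_t|\le160\kappa^2g_0 .$$

*Proof:* An error of size $E$ causes at most $3g_0$ support errors. If $g_0\le S_*$, Lemma 3 then returns an error of size $E$ at the next step. Otherwise, (3) shows that the whole signal has norm $O(\kappa^3E)$. Appendix B gives the details. ∎

For a general histogram this dichotomy fails, since many coefficients can lie near the noise level while others are far above it. We instead find a level below which the signal has little $\ell_1$ mass, and show that the error cannot climb past that level.

**Theorem 3 (stability for any histogram).** Assume (1) with $\epsilon>0$, (2) and Signal Model 2. Suppose that

1. *(support change rate)* $S_a\le S_*$;
2. *(initial time)* $\|\hat x_0-x_0\|\le E$.

Then there is an $\alpha$, depending only on $E,\kappa,B$ and $b_1,\dots,b_{S_0}$, for which the threshold rule gives, at all $t\ge0$,
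$$\|\hat x_t-x_t\|\le(1+\kappa)^{323\,\kappa\log(eB)}\,E .$$

The proof is in Appendix C. The bound does not depend on the dimension or on the range of the magnitudes.

### B. Discussion

Theorem 2 allows any $\delta_{S_0}<1$. In particular, it covers the matrix of Proposition 2 with $K=S_0$, for which $\kappa=2$ and a single observation does not determine an $S_0$-sparse signal. Positivity of $\lambda$ is necessary for modified-CS [3, Remark 3.4]. If $\lambda\le1$, simple CS meets the initial condition once $\delta_{S_0+1}(A_0)\le1/6$, by Lemma 2 with $T=\emptyset$.

In the first case of Theorem 2, the error bound is six times that of least squares on the true support. For fixed $\lambda$ and $\mu$, this case needs only $M\gtrsim\epsilon/\sqrt{S_0}$, in place of $M\gtrsim\epsilon$. By (4), the support is exact when $r>2E$, and there are $O(S_a)$ support errors when $r\gtrsim\epsilon/\sqrt{S_a}$. At slower rates their number is $O\big((S_a\epsilon/r)^{2/3}+\epsilon^2/M^2\big)$. No algorithm has support errors of smaller order than Theorem 2 gives.

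**Proposition 3 (lower bound on support errors).** Let $m\ge4S_0$, and let $A$ be any matrix with columns of norm at most $\sqrt\mu$. Fix the parameters of Signal Model 1. For every causal support estimator, even one that knows $x_0$, there are a sequence in the model, noise obeying (1), and a time $t$ with
$$|\hat N_t\triangle N_t|\ge g_1:=g\big(\epsilon/(4\sqrt\mu)\big).$$

The proof is in Appendix D. By (5), $g_0\le48^2\kappa\,(g_1+1)$. Thus the support error bound in Theorem 2 is at most $g_1+1$ times a factor that depends only on $\kappa$. This holds for every matrix it covers and every rate.

### C. Limitations

We have not optimized the numerical constants or the powers of $\kappa$ in Theorem 2. In Theorem 3, the histogram condition cannot be dropped, because the sequences in Proposition 2 satisfy the slow change condition. The exponential constant cannot be avoided either: the error can double at each step for a number of steps proportional to $\kappa$.

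**Proposition 4 (error accumulation).** Let $J\ge2$ be an integer. For arbitrarily large $S_0$, there are a matrix satisfying (2) with $\kappa=88J$, an $\epsilon>0$, and an $S_0$-sparse sequence with time-invariant magnitudes that have the following property. For every threshold $\alpha$, some initial estimate with error at most $E$, some noise obeying (1), and some choice of minimizers in (6) give
$$\sup_t\|\hat x_t-x_t\|\ge2^{J-1}E .$$

The proof is in Appendix E. A factor $\log\kappa$ remains between the exponents in Theorem 3 and Proposition 4.

## V. Number of measurements needed for stability

Fix $m,S_0,S_a,d$, and consider matrices whose columns have norm at most one. We say that an algorithm has *gain* $C$ with $A$ if, given $x_0$ exactly, it achieves $\|\hat x_t-x_t\|\le C\epsilon$ at all times. This must hold for all $r>0$ and $\epsilon\ge0$, all sequences in Signal Model 1, and all noise obeying (1). Here modified-CS uses the threshold rule, and $\alpha$ may depend on $r$ and $\epsilon$.

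**Theorem 4 (number of measurements).** There are absolute constants $c,R_0>0$ such that the following hold when $m\ge4S_0$ and $R:=\min\{C,S_0/S_a\}\ge R_0$.

1. Let $A$ have independent $\mathcal N(0,1/(4n))$ entries, with
$$n\ge S_0+\frac{40\,S_0\log(em/S_0)}{\log R}.$$
With probability at least $1-2e^{-S_0/4}$, its columns have norm at most one and modified-CS has gain $C$.
2. If any causal algorithm has gain $C$ with $A$, then $n\ge cS_0\log(m/S_0)/\log C$.
3. If modified-CS has gain $C$ with $A$, then $n\ge\max\{S_0,\ cS_0\log(m/S_0)/\log R\}$.

The proof is in Appendix F. The lower bounds adapt the packing argument of [17]. Claim 2, and hence the dependence on $C$ in claim 3, uses the freedom of signs in the model, as does Proposition 4.

Simple CS needs order $S_0\log(m/S_0)$ rows even without noise [17]. By [10], so does every matrix that meets the hypotheses of [1] or [3]. Mansour and Saab [8] need fewer rows for one fixed support estimate, but their bound for all estimates at once again has this order.

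Theorem 4 gives a smaller order when $R$ and $m/S_0$ both grow. For example, $S_0=m^{1/2}$ and $S_a=C=m^{1/4}$ need only $O(S_0)$ rows. The price is a large gain, and claim 2 shows that every algorithm must pay it.

## VI. Conclusions

Modified-CS needs no lower bound on the rate of coefficient increase in order to be stable. Below the restricted isometry constant $1/3$, it needs no condition on the magnitudes at all. Beyond that, slow change and a roughly constant histogram suffice. In the model of [1], its support errors have the optimal order at every rate. The best dependence on $\kappa$ in Theorems 2 and 3 remains open.

## Appendix

### A. Proofs of Lemmas 1–3

*Lemma 1.* For $\xi$ with entries in $[0,1]$, indexed by the support of $h$, put $z(\xi)_i=h_i\xi_i/p_i$ and
$$F(\xi)=\mu\|z(\xi)\|^2-\|Az(\xi)\|^2-(\mu-\lambda)\sum_i h_i^2\xi_i/p_i^2 .$$
We must show $F(p)\le0$. By the upper bound in (2), $F$ is convex along every direction with at most two nonzero entries.

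Start from $\xi=p$. While two entries are fractional, vary them with their sum fixed. By convexity, $F$ is no smaller at one endpoint of the allowed segment, and there one more entry is integral. If a single fractional entry remains, move it to $0$ or $1$ without decreasing $F$. The sum stays at most $K$, because $K$ is an integer.

We end at a 0–1 vector $\xi$ with at most $K$ ones. Hence $F(p)\le F(\xi)=\lambda\|z(\xi)\|^2-\|Az(\xi)\|^2\le0$. ∎

*Lemma 2.* Assume $h\ne0$, and let $V$ index its $k$ largest magnitudes. By (7) with $U=N$, and since $|T\cup N|\le k$, we have $\|h_{V^c}\|_1\le\|h_V\|_1$. Put $s=\|h_V\|$ and $b=\|h_V\|_1/k\le s/\sqrt k$.

The vector $h_{V^c}$ lies in the polytope of vectors on $V^c$ with $\|z\|_\infty\le b$ and $\|z\|_1\le kb$. Its vertices have at most $k$ nonzero entries, each equal to $\pm b$. So $h_{V^c}$ is a convex combination of $k$-sparse vectors $z$ on $V^c$ with $\|z\|\le s$.

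Split $h_V$ and such a $z$ into two $k/2$-sparse parts each. The usual bound $|\langle Au,Au'\rangle|\le\delta\|u\|\|u'\|$ for disjointly supported $k/2$-sparse vectors gives $|\langle Ah_V,Az\rangle|\le2\delta s^2$. Therefore
$$(1-3\delta)s^2\le\langle Ah_V,Ah\rangle\le2\epsilon\sqrt{1+\delta}\,s. \tag{8}$$

Apply Lemma 1 with $K=k$, $\lambda=1-\delta$ and $\mu=1+\delta$. Use $p_i=1/2$ on $V$ and $p_i=|h_i|/(2b)$ off $V$. These weights sum to at most $k$, and $\sum_i h_i^2/p_i\le2s^2+2kb^2\le4s^2$. So $(1+\delta)\|h\|^2\le4\epsilon^2+8\delta s^2$. Substitute the bound on $s$ from (8). ∎

*Lemma 3.* Write $Q=Q(v)$, $q=1-1/(2\kappa)\ge1/2$ and $s=2\kappa Q=(v+S_0/\kappa)/2$. In Lemma 1, use $p_i=q$ on $U$ and $p_i=\min\{1,s|h_i|/\|h_{U^c}\|_1\}$ off $U$. The weights sum to at most $q(S_0-v)+s\le S_0$.

We have $\mu-(\mu-\lambda)/q=\lambda/(2q)\ge\lambda/2$. Off $U$, we have $h_i^2/p_i\le h_i^2+|h_i|\|h_{U^c}\|_1/s$. Hence $\|Ah\|^2\ge\frac\lambda2\|h\|^2-\frac\mu s\|h_{U^c}\|_1^2$, and so
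$$\|h\|\le\sqrt{2/\lambda}\,\|Ah\|+\|h_{U^c}\|_1/\sqrt Q .$$
By (7) and Cauchy–Schwarz,
$$\|h_{U^c}\|_1\le\|h_{T\triangle U}\|_1+2\|x_{U^c}\|_1\le\tfrac12\sqrt Q\,\|h\|+2\|x_{U^c}\|_1 .$$
Combine the two displays, and use $\|Ah\|\le2\epsilon$ and $4\sqrt2<6$. ∎

### B. Proof of Theorem 2

*Case $g_0\le S_*$.* Here $g_0<S_0$, and the definition of $g_0$ gives
$$(g_0+1)\,a_{g_0+1}^2>4E^2. \tag{9}$$
We first show that $\|\hat x_t-x_t\|\le E$ implies $|\hat N_t\triangle N_t|\le3g_0$.

For the threshold rule, (9) says $a_{g_0+1}>2\alpha$. So at most $g_0$ nonzero coefficients have magnitude $2\alpha$ or less. Proposition 1 with $f=g_0$ bounds all other support errors by $g_0$.

For the rank rule, suppose there are $j$ misses, and hence $j$ extras. At least $j-g_0$ misses have magnitude at least $a_{g_0+1}$. Proposition 1 and (9) give $j-g_0<(g_0+1)/2$, so $2j\le3g_0$.

Now use induction, starting from condition 3. If the error at time $t-1$ is at most $E$, then
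$$|\hat N_{t-1}\triangle N_t|\le3g_0+2S_a\le5S_*=Q(0)/4 .$$
Lemma 3 with $U=N_t$ and $v=0$ gives error at most $E$ at time $t$.

*Case $g_0>S_*$.* From $g_0a_{g_0}^2\le4E^2$, (3) and $S_a\le S_0/80$,
$$M\sqrt{S_0}\le\frac{2E(S_0+S_a)\sqrt{S_0}}{g_0^{3/2}}<2\cdot\frac{81}{80}\cdot80^{3/2}\kappa^3E<1450\kappa^3E .$$
This proves the sufficient condition in the first claim.

Under either rule, $|\hat N_t|\le S_0$. Lemma 3 with $U=T$, $v=0$ and $\|x_t\|_1\le MS_0$ gives
$$\|\hat x_t-x_t\|\le E+8\kappa M\sqrt{S_0}\le12000\kappa^4E .$$
Finally, $|\hat N_t\triangle N_t|\le2S_0=160\kappa^2S_*<160\kappa^2g_0$. ∎

### C. Proof of Theorem 3

For $\tau>0$, define
$$v(\tau)=|\{j:b_j\le\tau\}|,\qquad\Phi(\tau)=\sum_{j:\,b_j\le B\tau}\min\{b_j,\tau\},\qquad L_t=\{i:|x_{t,i}|>\tau\}.$$
The histogram condition gives, at all times,
$$|L_t|\le S_0-v(\tau),\qquad\|(x_t)_{L_t^c}\|_1\le\Phi(\tau). \tag{10}$$

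*Choice of the level.* Let $\ell=\log(eB)$, $\tau_0=20E/\sqrt{Q(0)}$ and $\tau_1=(1+\kappa)^{321\kappa\ell}\tau_0$. We claim that some $\tau\in[\tau_0,\tau_1]$ satisfies
$$\Phi(\tau)\le\tau\,Q(v(\tau))/80. \tag{11}$$
Consider
$$H(\tau)=\frac{S_0}\kappa+\frac1\ell\int_0^\tau\frac{\Phi(s)}{s^2}\,ds .$$
An index $j$ contributes to the integral only if $0<b_j\le B\tau$. Its contribution is then at most
$$\int_{b_j/B}^{b_j}\frac{ds}{s}+\int_{b_j}^\infty\frac{b_j}{s^2}\,ds=\ell .$$
Also, at most $\Phi(\tau)/\tau$ indices have $\tau<b_j\le B\tau$. Therefore
$$\frac{S_0}\kappa\le H(\tau)\le(1+\kappa)\frac{S_0}\kappa,\qquad H(\tau)\le4\kappa\,Q(v(\tau))+\frac{\Phi(\tau)}\tau .$$
If (11) failed throughout $[\tau_0,\tau_1]$, then almost everywhere on that interval,
$$H(\tau)<321\kappa\,\Phi(\tau)/\tau=321\kappa\ell\,\tau H'(\tau).$$
Integration would give $H(\tau_1)>(1+\kappa)H(\tau_0)$, which contradicts the bounds on $H$. This proves the claim.

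*Induction.* Fix such a $\tau$. Put $Q=Q(v(\tau))$, $\alpha=2\tau/3$ and $E_1=\tau\sqrt Q/10$. Then $E_1\ge2E$, so the error at time $0$ is at most $E_1$. Suppose the same holds at time $t-1$.

An index in $\hat N_{t-1}\triangle L_{t-1}$ either has $\tau/3<|x_{t-1,i}|\le\tau$ or has estimation error at least $\tau/3$. By (10), (11) and slow change,
$$|\hat N_{t-1}\triangle L_t|\le\frac{3\Phi(\tau)}\tau+\frac{9E_1^2}{\tau^2}+2S_a\le\Big(\frac3{80}+\frac9{100}+\frac1{10}\Big)Q<\frac Q4 .$$
Lemma 3 with $U=L_t$ now gives $\|\hat x_t-x_t\|\le E+4\Phi(\tau)/\sqrt Q\le E_1$.

Finally, $Q\le(1+\kappa)Q(0)$, so
$$E_1\le2\sqrt{1+\kappa}\,(\tau_1/\tau_0)E\le(1+\kappa)^{323\kappa\ell}E .\qquad∎$$

### D. Proof of Proposition 3

Let $j=g_1$, and assume $j\ge1$. Define
$$\psi_l=r\min\big\{d,\ \lceil l/S_a\rceil,\ \lceil(S_0+1-l)/S_a\rceil\big\}\quad\text{for }l\in[1,S_0],$$
and $\psi_l=0$ for the other $l\in[1,m]$. Set $|x_{t,i}|=\psi_{i-tS_a}$, with indices modulo $m$. This moving trapezoid satisfies Signal Model 1.

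Let $t_*=\lceil j/S_a\rceil$. Let $I$ be the interval of $j$ indices ending at $S_0+t_*S_a$, and let $\tilde I=I+S_0$. These are disjoint subsets of $[S_0+1,4S_0]$, and $I\subseteq N_{t_*}$. For $t\le t_*$, the signal vanishes on $\tilde I$, and its magnitudes on $I$ are at most $r\min\{d,\lceil j/S_a\rceil\}\le2a_j$.

Choose signs $\sigma_i$ for $i\in I$ in order, so that each signed column $\sigma_iA_i$ has nonpositive inner product with the sum of the previous ones. All partial sums then have norm at most $\sqrt{\mu j}$. Sums over subintervals have norm at most $2\sqrt{\mu j}$. Use these signs on $I$, and positive signs elsewhere, at all times.

For $t\le t_*$, each level set $\{i\in I:|x_{t,i}|>\tau\}$ is an interval. Integrating over $0<\tau<2a_j$ gives
$$\|A(x_t)_I\|\le4a_j\sqrt{\mu j}\le\epsilon .$$

Form $\tilde x_t$ by exchanging the magnitudes on $I$ and $\tilde I$ in order, with signs on $\tilde I$ chosen in the same way. It satisfies the model, $\tilde x_0=x_0$, and $\|A(\tilde x_t)_{\tilde I}\|\le\epsilon$ for $t\le t_*$. Up to time $t_*$, the observations $y_t=A(x_t)_{I^c}$ fit both sequences. Their supports at time $t_*$ differ in $2j$ indices, so any estimate makes at least $j$ errors on one of them. ∎

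### E. Proof of Proposition 4

*The signal.* Let $\rho\ge\max\{J,16\}$ be a power of two, and let $s_0,\dots,s_{J-1}\in\{\pm1\}^\rho$ be orthogonal. Put $S_0=J\rho$, and split $[1,S_0]$ into groups $G_1,\dots,G_J$ of size $\rho$. For $t\le J-1$, let $x_t=2^js_t$ on $G_j$ and zero outside $[1,S_0]$. Keep the signal constant afterwards.

For $1\le t\le J-1$, let $u_t$ be the restriction of $x_t$ to $G_1\cup\dots\cup G_{t+1}$, and let $\ell_t=2^t\rho$. The $u_t$ are orthogonal, and $\|u_t\|^2\le6\ell_t^2/\rho$.

*The matrix.* Add blocks $Z_1,\dots,Z_{J-1}$ of $L\ge2S_0$ coordinates each, with union $Z$. Let $P$ be an $(L-1)\times L$ matrix whose rows are orthonormal and orthogonal to the all-ones vector $\mathbf 1$. Define
$$A\beta=\Big(\beta_{[1,S_0]}+\sum_t\frac{\langle\mathbf 1,\beta_{Z_t}\rangle}{\ell_t}u_t,\ \ P\beta_{Z_1},\ \dots,\ P\beta_{Z_{J-1}}\Big).$$
For $k$-sparse $\beta$, the sum over $t$ has squared norm at most $6k\|\beta_Z\|^2/\rho$. With $k=2$ this shows that we may take $\mu=4$.

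With $k=S_0$, we have $\|P\beta_{Z_t}\|^2\ge\|\beta_{Z_t}\|^2/2$. So $\|\beta_Z\|\le\sqrt2\|A\beta\|$ and $\|\beta_{[1,S_0]}\|\le(1+\sqrt{12J})\|A\beta\|$. We may therefore take $\lambda=1/(22J)$, which gives $\kappa=88J$.

The null space of $A$ is spanned by the vectors $h_t=-u_t+(\ell_t/L)\mathbf 1_{Z_t}$. Choose $\epsilon$ so that $E=2\sqrt\rho$. Then choose $L$ so large that $\ell_{J-1}/L\le E/\sqrt m$, where $m=S_0+(J-1)L$.

*Thresholds $\alpha<E/\sqrt m$.* Obtain $\hat x_0$ by moving every entry of $x_0$ away from zero by $E/\sqrt m$. Then $\hat N_0=[1,m]$. Every feasible point solves (6) at $t=1$, so the error can be arbitrarily large.

*Thresholds $\alpha\ge E/\sqrt m$.* Obtain $\hat x_0$ by setting $x_0$ to zero on $G_1$. We show that $\hat x_t=x_t+h_t$ is a possible output for $1\le t\le J-1$. By induction and the choice of $L$, the set $T=\hat N_{t-1}$ is a union of groups $G_j$ with $j>t$.

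Let $\beta=x_t+\sum_lc_lh_l$. Then $\|\beta_{Z_t}\|_1=|c_t|\ell_t$ and $\|\beta_{G_j}\|_1\ge|\langle s_t,\beta_{G_j}\rangle|$. The last quantity is $|1-c_t|\ell_t$ for $j=t$ and $2^j\rho$ for $j>t+1$. Hence
$$\|\beta_{T^c}\|_1\ge\ell_t+\sum_{j>t+1,\ G_j\not\subseteq T}2^j\rho=\|(\hat x_t)_{T^c}\|_1 .$$
So $\hat x_t$ is a minimizer subject to $A\beta=Ax_t$. Linear programming duality gives a vector $\phi$ such that, for all $\beta$,
$$\|\beta_{T^c}\|_1\ge\|(\hat x_t)_{T^c}\|_1+\langle\phi,A(\beta-\hat x_t)\rangle .$$
Taking $\beta=0$ shows $\phi\ne0$. With $w_t=\epsilon\phi/\|\phi\|$, the inner product is nonnegative for every feasible $\beta$, and $\hat x_t$ is feasible. Thus $\hat x_t$ solves (6).

At $t=J-1$ the estimate vanishes on $G_J$, so its error is at least $2^J\sqrt\rho=2^{J-1}E$. ∎

### F. Proof of Theorem 4

*Claim 1.* We use the following consequence of [18, Proposition 10.4]. If $p=n-S_0\ge4$ and $z\ge1$, the least singular value of an $n\times S_0$ standard Gaussian matrix is at least $p/(ez\sqrt n)$ with probability at least $1-z^{-p}$.

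Here $p\ge40$, since $R\le S_0$. Take $z=R^{1/20}$. A union bound over at most $(em/S_0)^{S_0}$ supports has total failure probability at most $e^{-S_0}$. Since $n/p\le1+(\log R)/40\le z$, we may take $\sqrt\lambda=1/(2ez^2)$.

Each column has norm above one with probability at most $e^{-n/2}$. From $\log m\le(\log S_0)\log(em/S_0)$ and $R\le S_0$, we get $n\ge40\log m$. So all columns have norm at most one, except with probability $e^{-S_0/4}$, and we may take $\mu=2$.

Then $\kappa=8e^2R^{1/5}$. For large $R_0$, both $80\kappa^2=O(R^{2/5})$ and $72000\kappa^4/\sqrt\lambda=O(R^{9/10})$ are at most $R$. Theorem 2 now gives gain $C$.

*Two counting facts.* Let $k=\lfloor S_0/4\rfloor$ and $q=\lfloor m/k\rfloor\ge3m/S_0$. Label $kq$ distinct standard basis vectors as $e_{l,i}$, with $l\in[1,k]$ and $i\in[1,q]$.

At most $2^kq^{k/2}$ words of $[1,q]^k$ are at Hamming distance less than $k/2$ from a given word. By greedy selection, any set containing half of all words has a subset $\Omega$ with pairwise distances at least $k/2$ and
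$$\log|\Omega|\ge\log\big(\tfrac12(q/4)^{k/2}\big)\ge c'S_0\log(m/S_0), \tag{12}$$
where $c'>0$ is absolute.

By comparison of volumes, a ball of radius $\rho_1$ in a normed space of dimension at most $n$ contains at most $(1+2\rho_1/\rho_2)^n$ points at mutual distance at least $\rho_2$.

*Claim 2.* For $l\in[1,k]$, put $c_l=a_{2(k+l)-1}=a_{2(k+l)}$. By (3), $M/4\le c_l\le M$. For a word $\omega$, let $z_\omega=\sum_lc_le_{l,\omega_l}$.

Let $h=z_\omega-z_{\omega'}$. Its nonzero magnitudes form a sub-multiset of the $a_j$. So some sequence in the model has $x_1=h$ on the support of $h$. Reversing these signs at time $1$ gives another sequence in the model, with value $x_1-2h$. For $\epsilon=\|Ah\|$, the observation $A(x_1-h)$ fits both. Gain $C$ therefore forces $\|h\|\le C\|Ah\|$.

For a uniformly random word, the mean squared distance of $Az_\omega$ from its mean is at most $kM^2$, by independence. So at least half of the words have $Az_\omega$ in one ball of radius $M\sqrt{2k}$. Choose $\Omega$ among them. Its images are at mutual distance at least $M\sqrt k/(4C)$. Hence $|\Omega|\le(1+8\sqrt2\,C)^n$, and (12) gives the claim.

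*Claim 3.* Take $\epsilon=0$. Let $T=\hat N_0\subseteq N_0$, $\Delta=N_1\setminus T$ and $U=T\cup\Delta$. Then $|\Delta|\ge S_a$ and $S_0\le|U|\le S_0+S_a$. By permuting coordinates, $T$ and $\Delta$ can be any disjoint sets of these sizes.

Let $Ah=0$, and give $x_1$ signs opposite to those of $h$ on $\Delta$. Since $x_1$ must solve (6), comparison with $x_1+\eta h$ for small $\eta>0$ gives $\|h_\Delta\|_1\le\|h_{U^c}\|_1$. Averaging over the choices of $\Delta$ inside $U$ yields
$$\|h_U\|_1\le\rho\,\|h_{U^c}\|_1,\qquad\rho:=1+S_0/S_a .$$
In particular, no nonzero null vector is $S_0$-sparse, so $n\ge S_0$.

If $z$ is supported in $U$ and $Ah=0$, then
$$\|z+h\|_1\ge\frac{\|z\|_1-\|h_U\|_1}\rho+\|h_{U^c}\|_1\ge\frac{\|z\|_1}\rho .$$
Give the range of $A$ the norm $\|y\|_A=\min\{\|\beta\|_1:A\beta=y\}$. We have shown that $\|Az\|_A\ge\|z\|_1/\rho$ for all $S_0$-sparse $z$.

The points $k^{-1}A\sum_le_{l,\omega_l}$, for $\omega\in\Omega$, thus lie in the unit ball of this norm and are at mutual distance at least $1/\rho$. So $|\Omega|\le(1+2\rho)^n$. With (12), this gives $n\ge cS_0\log(m/S_0)/\log(S_0/S_a)$. Combine this with claim 2. ∎
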